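\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{A Short Proof of Equilibrium Uniqueness in a Two-Provider
Spectrum Sharing Market with Geographical Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wireless service providers (SPs) that share a band need not cover the
same area. Mu, Xie, Kadota, and Berry modeled this as a Cournot game
between two SPs with partially overlapping coverage, linear demand, and
linear latency. They stated that the game always has a unique
pure-strategy Nash equilibrium, and proved this for symmetric markets
using a potential function and an enumeration of boundary cases. We give
a short proof of the full statement, for every bandwidth and for both
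symmetric and asymmetric markets. A change of variables identifies the
equilibria with the crossings of a nonincreasing and a strictly
increasing function of one variable. Existence, uniqueness, and the
formulas for the symmetric equilibrium all follow from this single
crossing.
\end{abstract}

\section{Introduction}
When service providers (SPs) share spectrum, the customers of one SP add
to the congestion felt by those of another. If the SPs operate from
different locations, the size of this effect depends on where the
customers are. Mu, Xie, Kadota, and Berry \cite{mu2024} captured this in
a Cournot model with two SPs, linear demand, and linear latency. Each SP
has a dedicated sub-market, and the two compete in a third sub-market
where their coverage overlaps.

The main theorem of \cite{mu2024} states that this game has exactly one
pure-strategy Nash equilibrium, and gives that equilibrium explicitly
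when the dedicated sub-markets have equal size. For reasons of space, the
proof there treats only this symmetric case. It has two parts. For large
bandwidth, a $4\times4$ matrix is shown to be positive definite, which
makes a potential function strictly concave, and the candidate solution
is checked for feasibility. For small bandwidth, three lemmas are used to
eliminate 14 of 15 boundary configurations. We know of no other proof,
and of none for asymmetric markets.

In this paper we treat all bandwidths and market sizes with one argument.
Our results for the model of \cite{mu2024} are the following:
\begin{itemize}
\item We prove existence and uniqueness of the pure-strategy equilibrium
without assuming symmetry. The only tools are the first-order conditions
for a concave maximization and the intermediate value theorem.
\item For symmetric markets, we recover the equilibrium formulas of
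\cite{mu2024}. The two bandwidth regimes appear as the two arguments of
one maximum.
\item For arbitrary positive sub-market sizes, we find the exact
bandwidth above which the overlapping area is served. We also show that
an SP with a strictly smaller dedicated sub-market then serves more users
there than its rival, as observed numerically in \cite{mu2024}.
\end{itemize}

Among earlier work, the closest is \cite{mu2024}, which builds on models
of competition with congestible spectrum \cite{nguyen2016,berry2020}. We
keep its observation that the market-size constraints never bind. The
load $2y_i+y_j$ behind our change of variables appears, up to scale, in
the equilibrium conditions of \cite{berry2020}. A standard route to
uniqueness in multi-market Cournot games is a strictly concave potential
\cite{monderer1996,abolhassani2014}, but the potential of this game is
not concave when bandwidth is small (Section~\ref{sec_entry}). Our
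substitution is instead an instance of the ``hidden $Z$-matrix'' device
for complementarity problems \cite{mangasarian1976,pang1979}, in which
variables are changed to make all cross coefficients nonpositive. The
resulting equations describe a fixed point of a standard interference
function in the sense of Yates \cite{yates1995}, and our last step is a
two-variable form of the scaling argument used for such maps (see also
\cite{kennan2001}). The proof below invokes none of these results.

\section{Market Model}
We recall the model of \cite{mu2024} in shorter notation. SP1 and SP2
cover sets of users $A$ and $B$ and share a band of bandwidth $W$. The
dedicated sub-markets $A\backslash B$ and $B\backslash A$ have sizes
$m_1$ and $m_2$, and the overlapping sub-market $AB=A\cap B$ has size
$m$. The model divides by these four parameters, so we take them to be
positive; zero values are treated after the proof. The normalization
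$m_1+m+m_2=1$ will not be needed.

Throughout, $i\in\{1,2\}$ denotes one SP and $j$ the other. SP$i$ chooses
a quantity $x_i$ of users in its dedicated sub-market and a quantity
$y_i$ in the overlap.\footnote{In the notation of \cite{mu2024},
$(x_1,y_1,y_2,x_2)$ is
$(x_1^{A\backslash B},x_1^{AB},x_2^{AB},x_2^{B\backslash A})$ and
$(m_1,m,m_2)$ is $(m^{A\backslash B},m^{AB},m^{B\backslash A})$.}
A profile is \emph{feasible} if all four quantities are nonnegative and
\begin{equation}
x_1\le m_1,\qquad x_2\le m_2,\qquad y_1+y_2\le m.
\label{equ_size}
\end{equation}

The service price in a sub-market is its delivered price minus its
latency cost. The delivered price is one minus the fraction of the
sub-market that is served. The latency cost is the interfering traffic
divided by $W$, where all users interfere with each other except those in
different dedicated sub-markets. Hence SP$i$ earns
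\begin{align}
R_i={}&x_i\left(1-\frac{x_i}{m_i}-\frac{x_i+y_1+y_2}{W}\right)\nonumber\\
&+y_i\left(1-\frac{y_1+y_2}{m}-\frac{x_1+x_2+y_1+y_2}{W}\right).
\label{equ_revenue}
\end{align}
A (pure-strategy) \emph{Nash equilibrium} is a feasible profile at which
neither SP can raise its revenue by changing its own two quantities while
keeping the profile feasible.

\section{Main Results}
We first prove Theorem~1 of \cite{mu2024} in full. We then use the proof
to determine when the overlapping area is served.

\subsection{Equilibrium}
\begin{theorem}[Uniqueness of Nash equilibrium]
\label{theorem_uniqueness}
For all $W,m_1,m_2,m>0$, the game has exactly one Nash equilibrium. If
$m_1=m_2$, then for $i=1,2$ it is given by
\begin{equation}
(x_i,y_i)=
\begin{cases}
\left(\frac{Wm_1}{2(W+m_1)},\,0\right), & W<\frac{m_1}{2},\\[6pt]
\left(\frac{Wm_1}{C},\,\frac{(2W-m_1)m}{3C}\right), & W\ge\frac{m_1}{2},
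\end{cases}
\label{equ_symmetric}
\end{equation}
where $C=2(W+m_1+m)-m_1m/W$.
\end{theorem}

\begin{proof}
The idea is to describe SP$i$ by one number, its marginal revenue from
the first user in its dedicated sub-market:
\begin{equation}
s_i=1-\frac{2y_i+y_j}{W}.
\label{equ_s}
\end{equation}
At an equilibrium, $s_1$ and $s_2$ will determine all four quantities,
and their ratio will solve a monotone equation.

Differentiating (\ref{equ_revenue}) gives the marginal revenues
\begin{align}
X_i&:=\frac{\partial R_i}{\partial x_i}
 =s_i-\frac{2x_i}{m_i}-\frac{2x_i}{W},\label{equ_X}\\
Y_i&:=\frac{\partial R_i}{\partial y_i}
 =s_i-\frac{2y_i+y_j}{m}-\frac{2x_i+x_j}{W}.\label{equ_Y}
\end{align}
The first-order conditions for maximizing $R_i$ over $x_i,y_i\ge0$ say
that each quantity is nonnegative, its marginal revenue is nonpositive,
and at least one of the two is zero. That is, for $i=1,2$,
\begin{equation}
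\max\{-x_i,X_i\}=0,\qquad \max\{-y_i,Y_i\}=0.
\label{equ_foc}
\end{equation}

\begin{lemma}
\label{lemma_foc}
The equilibria are exactly the solutions of (\ref{equ_foc}), and each of
them has $s_1,s_2>0$.
\end{lemma}
The reason is that marginal revenue turns negative before a sub-market
fills up.
\begin{proof}
Take a profile that is either an equilibrium or a solution of
(\ref{equ_foc}). Its quantities are nonnegative, so $s_1,s_2\le1$. Also,
each positive quantity has nonnegative marginal revenue; at an
equilibrium this holds because lowering that quantity is feasible.

If $x_i>0$, then $X_i\ge0$ gives $x_i\le m_i/2$. If $y_1=y_2=0$, then
$s_1=s_2=1$. Otherwise choose $i$ with $y_i\ge y_j$. Then $y_i>0$, and
$Y_i\ge0$ gives
\[
0<\frac{y_1+y_2}{m}<\frac{2y_i+y_j}{m}\le s_i\le s_j\le1.
\]
Thus $s_1,s_2>0$, and all constraints in (\ref{equ_size}) hold strictly.

Now $R_i$ is concave in $(x_i,y_i)$, since its quadratic part is
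$-x_i^2/m_i-y_i^2/m-(x_i+y_i)^2/W$. Hence, at a profile where
(\ref{equ_size}) holds strictly, (\ref{equ_foc}) is necessary and
sufficient for both SPs to be playing best responses.
\end{proof}

\emph{Reduction to two equations:} By Lemma~\ref{lemma_foc}, it suffices
to solve (\ref{equ_foc}) subject to $s_1,s_2>0$. Then $x_i=0$ would give
$X_i>0$, so the first condition in (\ref{equ_foc}) is equivalent to
\begin{equation}
x_i=\frac{Wm_i}{2(W+m_i)}\,s_i.
\label{equ_x}
\end{equation}
Inverting (\ref{equ_s}) gives
\begin{equation}
-\frac{3}{W}\,y_i=2s_i-s_j-1.
\label{equ_y}
\end{equation}
Substituting (\ref{equ_x}) and $2y_i+y_j=W(1-s_i)$ into (\ref{equ_Y})
gives
\begin{equation}
\frac{m}{W}\,Y_i=a_is_i-b_js_j-1,
\label{equ_Ys}
\end{equation}
where
\[
a_i=1+\frac{m}{W+m_i}>0,\qquad b_j=\frac{m\,m_j}{2W(W+m_j)}\ge0.
\]
The condition $\max\{-y_i,Y_i\}=0$ is unchanged when its two arguments
are multiplied by positive constants. It therefore reads
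\begin{equation}
\max\{2s_i-s_j,\;a_is_i-b_js_j\}=1,\qquad i=1,2.
\label{equ_key}
\end{equation}
So (\ref{equ_x}) and (\ref{equ_y}) put the equilibria in one-to-one
correspondence with the positive solutions $(s_1,s_2)$ of
(\ref{equ_key}).

\emph{A single crossing:} Let $r=s_2/s_1$. Dividing both equations in
(\ref{equ_key}) by $s_1$ turns them into $f(r)=1/s_1=g(r)$, where
\begin{align*}
f(r)&=\max\{2-r,\;a_1-b_2r\},\\
g(r)&=\max\{2r-1,\;a_2r-b_1\}.
\end{align*}
Both functions are continuous, $f$ is nonincreasing, and $g$ increases
strictly to infinity. Also $f(0)>0\ge g(0)$. Hence $f(r)=g(r)$ for
exactly one $r>0$. The common value is at least
$\max\{2-r,2r-1\}\ge1$, so it determines a positive $s_1$, and then
$s_2=rs_1$. This proves existence and uniqueness.

\emph{Symmetric markets:} If $m_1=m_2$, then $f(1)=g(1)$. Thus $r=1$ and
\[
\frac{1}{s_i}=\max\{1,a_1-b_1\}=\max\left\{1,\frac{C}{2(W+m_1)}\right\}.
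\]
Since $C-2(W+m_1)=(2W-m_1)m/W$, we have $s_i=1$ for $W<m_1/2$, and
$s_i=2(W+m_1)/C$ otherwise. Substituting into (\ref{equ_x}) and
(\ref{equ_y}) yields (\ref{equ_symmetric}).
\end{proof}

The theorem also holds for zero parameter values, with the conventions
that an empty sub-market has no users and no revenue, and that no one can
be served when $W=0$. For $W=0$ there is nothing to prove, so let $W>0$.
If $m=0$, the SPs do not interact, and each has the unique optimum
$x_i=Wm_i/(2(W+m_i))$, in agreement with (\ref{equ_symmetric}). If $m>0$
and $m_i=0$, fix $x_i=0$ and drop its first-order condition. Then
(\ref{equ_x}) still holds and the rest of the proof is unchanged.

\subsection{Entry into the Overlapping Market}
\label{sec_entry}
Comparing $f$ and $g$ at $r=1$ is also informative when the market is
asymmetric.

\begin{corollary}
\label{corollary_entry}
Let $W,m>0$ and $m_1\ge m_2>0$. At the equilibrium, $y_1=y_2=0$ if and
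only if
\begin{equation}
2W^2+m_1W\le m_1m_2.
\label{equ_threshold}
\end{equation}
If (\ref{equ_threshold}) fails and $m_1>m_2$, then $y_2>y_1$.
\end{corollary}
\begin{proof}
Define
\[
d_i=a_i-b_j-1=\frac{m\,(2W^2+m_jW-m_1m_2)}{2W(W+m_1)(W+m_2)}.
\]
Then $d_1\le d_2$, strictly so if $m_1>m_2$. The equilibrium has
$y_1=y_2=0$ exactly when $s_1=s_2=1$ solves (\ref{equ_key}). This means
$d_1,d_2\le0$, which is (\ref{equ_threshold}). If instead $d_2>0$ and
$m_1>m_2$, then
\[
f(1)=1+\max\{0,d_1\}<1+d_2=g(1).
\]
The crossing is then at some $r<1$, and $y_2-y_1=W(s_1-s_2)>0$.
\end{proof}

We also note why concavity of the potential in \cite{mu2024} cannot cover
all bandwidths. The gradient of that potential with respect to
$(x_1,x_2,y_1,y_2)$ is $(X_1,X_2,Y_1,Y_2)$. By (\ref{equ_X}) and
(\ref{equ_Y}), its second derivative in the direction $(1,1,-1,-1)$ is
\begin{equation}
2\left(\frac1W-\frac1{m_1}-\frac1{m_2}-\frac3m\right).
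\label{equ_nonconcave}
\end{equation}
For any positive sub-market sizes, this is positive when $W$ is small
enough.

\section{Numerical Results}
Table~\ref{table_examples} lists exact equilibria of an asymmetric
market. They are illustrations only, and each can be checked directly in
(\ref{equ_foc}). Here Corollary~\ref{corollary_entry} puts the entry
threshold at $W=(\sqrt{33}-3)/40\approx0.069$. In the three rows, the
overlap is served by neither SP, by SP2 alone, and by both SPs. In the
first row (\ref{equ_nonconcave}) is positive, so the equilibrium is
unique even though the potential is not concave.

\begin{table}[htb]
\centering
\caption{Equilibria for $(m_1,m,m_2)=(0.3,0.6,0.1)$.}
\label{table_examples}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{c|ccccc}
\hline
$W$ & $r$ & $x_1$ & $y_1$ & $y_2$ & $x_2$\\
\hline
$0.05$  & $1$     & $3/140$   & $0$     & $0$     & $1/60$\\
$0.075$ & $91/95$ & $19/660$  & $0$     & $1/330$ & $13/660$\\
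$0.1$   & $19/22$ & $33/1060$ & $1/530$ & $7/530$ & $19/1060$\\
\hline
\end{tabular}
\end{table}

\section{Conclusions}
We gave a short proof that the two-provider Cournot game of \cite{mu2024}
has a unique pure-strategy Nash equilibrium for every bandwidth and all
sub-market sizes. Once each SP is described by the marginal revenue of
its first dedicated user, the equilibrium conditions become one monotone
equation in one unknown. This equation also gives the symmetric
equilibrium and the bandwidth at which service in the overlapping area
begins. The reduction uses the linearity of demand and latency and the
fact that there are two SPs, and we make no claim beyond that setting.

\end{document}
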